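# Certifying the Error of Randomized Newton Methods: An Exact Bootstrap Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

To stop a randomized Newton method safely, one needs to know the error of its sketched Hessian. The bootstrap can estimate this error from the sketch alone. However, the existing guarantee is approximate, depends on unobserved properties of the data, and requires a new sketch at each iteration. We prove an exact inequality that removes these restrictions. For a Poisson sum of positive semidefinite matrices with finite mean, *Markov's inequality stays valid when a trace moment of the error is replaced by its bootstrap estimate*. This yields an upper bound on the Newton decrement with at least nominal coverage for every dataset, dimension, sketch size, and number of bootstrap samples. The bound holds for all gradients at once, so the sketch may be reused. It is also sharp: for regular data and a sketch size nearly linear in the dimension, its ratio to the realized worst-direction error tends to one. By contrast, the per-iteration bootstrap can be wrong by an unbounded factor when the sketch is reused.

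## 1. Introduction

Randomized Newton methods replace the Hessian with a cheap random approximation. A priori bounds on the resulting error depend on quantities that the user does not know, such as the coherence of the data. Chen & Lopes (2020) therefore proposed to estimate the error by bootstrapping, and to convert the estimate into a bound on the optimality gap.

The unknown quantities return in the guarantee for that estimate. Its coverage error involves unspecified constants, and it is small only if the sketch size exceeds the sixth power of the coherence times the effective dimension. The guarantee also needs a variance lower bound, many bootstrap samples, and a sketch that is independent of the current gradient. Independence fails whenever a sample is kept across iterations, as is usual in distributed optimization.

This paper shows that none of these conditions is needed for a valid stopping rule. Conditions on the data enter only when we ask how tight the rule is.

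### 1.1. Background and Setting

Consider minimizing

$$f(w)=\frac1n\sum_{i=1}^n\varphi(a_i^\top w,b_i)+\frac\gamma2\|w\|^2,\qquad w\in\mathbb R^d,$$

where $\gamma>0$ and $\varphi$ is convex and twice differentiable in its first argument. The data are deterministic, and $w_{\rm opt}$ is the minimizer. At a fixed point $w$, the Hessian is $H=C^\top C+\gamma I$, where the $i$-th row of $C$ is $(\partial_1^2\varphi(a_i^\top w,b_i)/n)^{1/2}a_i^\top$.

**The NEWTON SKETCH algorithm** (Pilanci & Wainwright, 2017). Let $s_1,s_2,\ldots\in\mathbb R^n$ be i.i.d. with $\mathbb E[s_1s_1^\top]=I/t$, where $t$ is the sketch size. Uniform sampling, importance sampling and Gaussian sketching are examples. The sketched Hessian is

$$\widetilde H=\gamma I+\sum_{i=1}^N c_ic_i^\top,\qquad c_i=C^\top s_i. \tag{1}$$

We take $N\sim\text{Poisson}(t)$, independent of the $s_i$. The usual choice $N=t$ costs only an explicit factor, given in Section 3.

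**The GIANT algorithm** (Wang et al., 2018). Each of $m$ workers holds a matrix $\widetilde H_j$ of the form (1), and the local steps $\widetilde H_j^{-1}\nabla f(w)$ are averaged.

### 1.2. Problem Formulation

**Error in the Newton decrement.** For a gradient $g$, write $\delta^2(g)=g^\top H^{-1}g$ and $\tilde\delta^2(g)=g^\top\widetilde H^{-1}g$. The first quantity controls the optimality gap, and the second is what the user can compute. A premature stop occurs when $\tilde\delta^2$ understates $\delta^2$.

Let $\kappa_-\le\kappa_+$ be the extreme eigenvalues of $H^{-1/2}\widetilde HH^{-1/2}$, and define

$$\epsilon=\max_{g\ne0}\frac{\delta^2(g)-\tilde\delta^2(g)}{\delta^2(g)}=1-\frac1{\kappa_+}.$$

For any number $q$,

$$\epsilon\le q\iff H\succeq(1-q)\widetilde H\iff(1-q)\,\delta^2(g)\le\tilde\delta^2(g)\ \text{ for all }g. \tag{2}$$

We seek an estimate $\hat q$, computed from the sketch alone, such that $\mathbb P(\epsilon\le\hat q)\ge1-\alpha$ on *every* input, while $\hat q/\epsilon\approx1$ on regular inputs.

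The maximum over $g$ is the right target for a reused sketch. If $f$ is quadratic and the step size is a constant below $\kappa_-$, then the iteration is a power method whose dominant direction attains this maximum. The relative error of the decrement then converges to $\epsilon$ from almost every starting point.

**Error in the Newton step.** Let $\Delta=H^{-1}g$ and $\widetilde\Delta=\widetilde H^{-1}g$. The residual $e=H\widetilde\Delta-g$ satisfies $\|\widetilde\Delta-\Delta\|_H^2=\delta^2(e)$. So one Hessian-vector product turns (2) into a bound on the step error, even though $e$ depends on the sketch.

Without that product, one needs an upper bound on $H$, and this requires side information. Under uniform sampling, a given data point is unseen with probability $e^{-t/n}$, and changing it can make $H$ arbitrarily large. We give an upper bound on $H$ when a bound on the leverage scores is known.

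### 1.3. Related Work and Contributions

Bootstrap error estimates have been developed for sketched regression (Lopes et al., 2018; Narahara et al., 2026), Newton methods (Chen & Lopes, 2020), and the operator norm (Lopes et al., 2023). Their coverage is approximate and rests on regularity conditions. Non-asymptotic resampling bounds (Arlot et al., 2010; Maillard & Saumard, 2026) use boundedness or symmetry, and without symmetry they lose a constant factor. Balabanov & Nouy (2019) certify a sketch with a second, independent sketch whose embedding probability is known. For a *scalar* nonnegative mean, Vlassis & Thomas (2026) proved Gaffke's conjecture that a Bayesian bootstrap test is exactly valid.

For matrices, the closest finite-sample results are the empirical Bernstein inequalities of Wang & Ramdas (2025), Kroshnin & Suvorikova (2024), and Martinez-Taboada & Ramdas (2026). They need a known bound on the summands or their tails. They also inherit the logarithmic factor of the matrix Bernstein inequality, and so can exceed the true error by a factor of order $\sqrt{\log d}$. Sharper inequalities remove this factor (Brailovskaya & van Handel, 2024; Tropp, 2026), but they depend on population quantities.

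Our main contribution is Theorem 1, an exact comparison between the error and its *conditional* bootstrap moment. To our knowledge, it gives the first data-driven bound on the spectral error that is valid without tail assumptions and is also exact to first order in high dimensions.

Several ingredients are borrowed. The multipliers are those of Mammen (1993). Comparison through functions with convex second derivative is classical (Pinelis, 1994), as is interpolation between jump processes (Klein et al., 2006). The passage to matrices uses a theorem of Heinävaara (2023). In the proof of sharpness, the use of Stahl's theorem within a replacement argument follows Tropp (2026). The new step is to carry a sample-dependent normalization through the interpolation at no cost.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_H^2=x^\top Hx$. We write $x_+=\max(x,0)$, and scalar functions act on symmetric matrices through their eigenvalues. The symbol $\mathbb E^*$ is expectation given the sketch. We set $0/0=0$.

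## 2. Methods

### 2.1. Bootstrap Moments

The bootstrap gives row $i$ the weight $1+\xi_i$. The multipliers $\xi_i$ are i.i.d., independent of the sketch, and satisfy

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\mathbb E\xi^3=1,\qquad\mathbb Ee^{\lambda|\xi|}<\infty\ \text{ for all }\lambda. \tag{3}$$

Ordinary resampling with Poisson(1) counts satisfies (3). So do *Mammen's multipliers*, which equal $\tau=(1+\sqrt5)/2$ with probability $(5-\sqrt5)/10$, and $1-\tau$ otherwise.

Fix $p\ge3$ before seeing the sketch. Put $y_i=\widetilde H^{-1/2}c_i$, and define the resampled relative error and its moment by

$$W=\sum_{i=1}^N\xi_iy_iy_i^\top,\qquad J_p=\big(\mathbb E^*\operatorname{tr}W_+^p\big)^{1/p}.$$

By Markov's inequality, $\alpha^{-1/p}J_p$ bounds the $(1-\alpha)$-quantile of $\lambda_{\max}(W)$ given the sketch. We will show that the same number bounds the true error $\epsilon$ with probability at least $1-\alpha$.

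### 2.2. A Certificate for NEWTON SKETCH

Algorithm 1 computes an upper confidence bound for this moment from finitely many bootstrap samples.

> **Algorithm 1. Error certificate**
>
> **Input:** the rows $c_1,\dots,c_N$, the matrix $\widetilde H$, and parameters $\alpha\in(0,1)$, $p\ge3$, $B\ge1$.
>
> Compute $y_i=\widetilde H^{-1/2}c_i$ and $\hat\sigma=\big\|[(y_i^\top y_j)^3]_{i,j\le N}\big\|^{1/4}$.
>
> **for** $b=1,\dots,B$ **do in parallel**
> - Draw Mammen's multipliers $\xi_1,\dots,\xi_N$.
> - Compute $\Lambda_b=\|\sum_i\xi_iy_iy_i^\top\|$.
>
> Compute $\hat\Lambda=\frac1B\sum_b\Lambda_b+\hat\sigma\sqrt{10\log(2/\alpha)/B}$.
>
> **Return:** $\hat q=\frac12(2d/\alpha)^{1/p}\Big(\hat\Lambda+\sqrt{\hat\Lambda^2+10p\hat\sigma^2}\Big)$.

### 2.3. A Certificate for GIANT

Each worker runs Algorithm 1 at level $\alpha/m$ and sends one scalar $\hat q_j$. By Theorem 2 below and a union bound, (2) holds for all workers with probability at least $1-\alpha$. Averaging then gives

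$$\Big(1-\frac1m\sum_j\hat q_j\Big)\delta^2(g)\le\frac1m\sum_jg^\top\widetilde H_j^{-1}g\qquad\text{for all }g.$$

The right side is the GIANT decrement. There is no restriction on $m$ or on dependence among the workers. Our sharpness results concern a single sketch, and we do not claim them for this average.

### 2.4. Computational Cost

Algorithm 1 does not access the full data, and its cost does not depend on $n$. Each bootstrap sample costs $O((N+d)d^2)$, and computing $\hat\sigma$ directly costs $O(N^2d+N^3)$. Validity is preserved if $\hat\sigma^2$ is replaced by any upper bound on $\max_{\|u\|=1}\sum_i(y_i^\top u)^4$. A cheap choice, which can be looser, is $\max_i\|y_i\|^2$.

## 3. Theory

The main result concerns general sums of positive semidefinite matrices.

**Theorem 1.** *Let $X_1,X_2,\ldots$ be i.i.d. positive semidefinite matrices with finite mean, let $N\sim\mathrm{Poisson}(t)$ be independent of them, and let the multipliers satisfy (3). Let $h\in C^2(\mathbb R)$ grow at most exponentially, with $h,h',h''\ge0$ and $h''$ convex. Then, for every fixed symmetric matrix $A$,*

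$$\mathbb E\left[\frac{\operatorname{tr}h\big(A+\sum_{i\le N}X_i-t\,\mathbb EX_1\big)}{\mathbb E^*\operatorname{tr}h\big(A+\sum_{i\le N}\xi_iX_i\big)}\right]\le1. \tag{4}$$

**Remarks.** The functions $e^{\beta x}$ with $\beta>0$ and $x_+^p$ with $p\ge3$ are allowed. The numerator and denominator use the same sample, and both may have infinite expectation. The constant $1$ is optimal. Indeed, take $d=1$, $A=0$, $X_i=1$ and $h(x)=x_+^3$. As $t\to\infty$, the ratio converges in law to $\mathsf g_+^3/\mathbb E\mathsf g_+^3$ for a standard normal $\mathsf g$, and Fatou's lemma applies.

**Validity.** The error $\epsilon$ is measured relative to the unknown matrix $H$. The homogeneity of $x_+^p$ allows $H$ to be eliminated from the denominator of (4).

**Theorem 2.** *The following hold for every dataset, every sketch of the form (1), and all $t>0$, $p\ge3$, $\alpha\in(0,1)$.*

*(a) Under (3), $\mathbb E[\epsilon_+^p/J_p^p]\le1$. Hence $\mathbb P(\epsilon\le\alpha^{-1/p}J_p)\ge1-\alpha$.*

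*(b) For every $B\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb P\Big((1-\hat q)\,\delta^2(g)\le\tilde\delta^2(g)\ \text{ for all }g\in\mathbb R^d\Big)\ge1-\alpha.$$

*(c) Suppose also that $c_1^\top H^{-1}c_1\le R$ almost surely. Put*

$$\hat q_-=\frac{\hat q}{1-\hat q}+1.1\big(1+(2/\alpha)^{1/p}\big)(pR)^{2/3}.$$

*With probability at least $1-3\alpha/2$, either $\hat q\ge1$ or*

$$(1-\hat q_-)H\preceq\widetilde H\preceq(1-\hat q)^{-1}H.$$

*In the latter case, if $\hat q_-<1$, then $\|\widetilde\Delta-\Delta\|_H\le\frac{\hat q_-}{1-\hat q_-}\|\Delta\|_H$ for all $g$.*

**Remarks.** An output $\hat q\ge1$ means that nothing is certified. Parts (a) and (b) remain true with any known positive semidefinite matrix in place of $\gamma I$, provided that $H\succ0$ and no bound is reported when $\widetilde H$ is singular. In particular, they give a distribution-free lower confidence bound for a second-moment matrix.

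**A stopping rule for a whole run.** Suppose that data points are sampled uniformly once and then kept. Let $\widetilde H(w)$ be the sketched Hessian that they produce at $w$. Assume $|\partial_1^3\varphi|\le L\,\partial_1^2\varphi$, which holds with $L=0$ for least squares and $L=1$ for logistic regression. Define

$$\chi(w)=\exp\Big(2L\max_i\|a_i\|\,\|\nabla f(w)\|/\gamma\Big).$$

This factor is computable and tends to one along any run that converges to $w_{\rm opt}$.

**Corollary 1.** *Run Algorithm 1 once, at a point $\bar w$ that may depend arbitrarily on the sample. With probability at least $1-\alpha$, every $w\in\mathbb R^d$ satisfies*

$$\big(1-\chi(\bar w)\hat q\big)\big(f(w)-f(w_{\rm opt})\big)\le\tfrac12\chi(w)\,\nabla f(w)^\top\widetilde H(w)^{-1}\nabla f(w).$$

Thus one event covers every iterate, step size rule, and stopping time.

**Sharpness.** Let $z_i=H^{-1/2}c_i$, $Z_i=z_iz_i^\top$ and $\Sigma=t\,\mathbb EZ_1\preceq I$. The relative error of the sketch is

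$$M=H^{-1/2}(\widetilde H-H)H^{-1/2}=\sum_{i\le N}Z_i-\Sigma.$$

Define

$$R=\operatorname{ess\,sup}\|z_1\|^2,\qquad v^2=\|t\,\mathbb EZ_1^2\|,\qquad\sigma^4=\|t\,\mathbb EZ_1^{\otimes3}\|.$$

Algorithm 1 uses none of these parameters.

**Theorem 3.** *Use Mammen's multipliers.*

*(a) For every input and every $p\ge3$, $\ \mathbb E[(\kappa_-J_p)^p]\le\tau^p\,\mathbb E\operatorname{tr}M_+^p$.*

*Next, consider a sequence of problems with $\alpha$ fixed, $B\ge1$ arbitrary, $p\ge\max(3,\log d)$, and $Rp\to0$.*

*(b) We have $\hat q=O_{\mathbb P}(\sqrt{Rp})$.*

*(c) If, in addition,*

$$p/\log(2d)\to\infty\qquad\text{and}\qquad(\sigma^4p^2+R^3p^3)/v^4\to0, \tag{5}$$

*then $\hat q/\epsilon\to1$ in probability.*

**Remarks.** Part (a) compares $J_p$ with the moment that an oracle knowing the law of $M$ would use. Apart from the factor $\kappa_-$, the loss in $L^p$ is at most $\tau<1.62$, whatever the input.

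To interpret (b), put $d^\gamma=\operatorname{tr}\Sigma$ and $\mu^\gamma=tR/d^\gamma\ge1$. Under uniform sampling, these are the effective dimension and ridge coherence used by Chen & Lopes (2020). With $p=\max(3,\log d)$, we get $\hat q\to0$ as soon as $t\gg\mu^\gamma d^\gamma\log(2d)$.

Part (c) is a high-dimensional statement. In fixed dimension the certificate is conservative. For one gradient that is independent of the sketch, the interval of Chen & Lopes can be narrower when their conditions hold.

**Validating condition (5).** A sixth-moment bound and a nearly linear sketch size are enough.

**Proposition 1.** *Suppose that $d\to\infty$, that $d^\gamma\ge d/2$, and that $\mathbb E(\sqrt t\,z_1^\top u)^6\le K$ for all unit vectors $u$ and a fixed $K$. Take $p=\max(3,\log^{4/3}d)$. If $t/((\mu^\gamma)^3d\log^4d)\to\infty$, then $\hat q/\epsilon\to1$ in probability.*

For example, if the sampled rows are proportional to random sign vectors, then $\epsilon$ and $\hat q$ have order $\sqrt{d/t}$. A Bernstein-type radius has order $\sqrt{d\log(d)/t}$.

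**Sketches with exactly $t$ rows.** For an integer $t\ge1$, Stirling's bound gives $\mathbb P(N=t)\ge1/(e\sqrt t)$. Conditioning on this event shows that (4) holds for $N=t$ with right side $e\sqrt t$. Therefore Theorem 2(a,b) and Corollary 1 hold for the usual sketch once $J_p$ and $\hat q$ are multiplied by $(e\sqrt t)^{1/p}$. Theorem 3(c) also carries over if $p/\log t\to\infty$, as shown in Appendix D.

**The per-iteration bootstrap under reuse.** Let $\widehat{\mathsf q}_{\alpha,k}$ be the estimate of the relative decrement error at iteration $k$ from Algorithm 1 of Chen & Lopes (2020), with any $B$. Their theorem does not cover a reused sketch, and the next result shows what can then happen.

**Proposition 2.** *For each $d$ there are a ridge regression problem with $\mu^\gamma=1$, a starting point, and an iteration number $k=k_d$ with the following property. If NEWTON SKETCH takes unit steps and keeps one uniform sample of $t=d$ rows, then as $d\to\infty$,*

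$$\widehat{\mathsf q}_{\alpha,k}\to0\qquad\text{and}\qquad\delta^2(g_k)/\tilde\delta^2(g_k)\to\infty$$

*in probability, where $g_k$ is the gradient at the $k$-th iterate.*

## A. Background Results

**(F1)** (Heinävaara, 2023, Corollary 1.2.) Let $h$ be smooth with $h^{(j)}\ge0$, let $A$ be symmetric, and let $X\succeq0$. Then $\theta\mapsto\operatorname{tr}h(A+\theta X)$ is smooth with nonnegative $j$-th derivative.

**(F2)** (Last & Penrose, 2017, Theorems 4.1 and 18.7.) A Poisson process $\eta$ with intensity $\nu$ satisfies the Mecke formula

$$\mathbb E\sum_{x\in\eta}\Psi(x,\eta-\delta_x)=\int\mathbb E\Psi(x,\eta)\,\nu(dx).$$

For square-integrable $Y$, it also satisfies the Poincaré inequality

$$\operatorname{var}Y(\eta)\le\int\mathbb E\big(Y(\eta+\delta_x)-Y(\eta)\big)^2\nu(dx).$$

**(F3)** (Boucheron et al., 2013, Theorem 8.6.) Suppose $\Lambda(x)-\Lambda(x')\le\sum_ik_i(x)1\{x_i\ne x_i'\}$ for all $x,x'$, where $k_i\ge0$ and $\sum_ik_i(x)^2\le V$. If the coordinates are independent, then $\mathbb Ee^{\theta(\Lambda-\mathbb E\Lambda)}\le e^{\theta^2V/2}$ for all real $\theta$.

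**(F4)** (Ricard & Xu, 2016.) For random symmetric matrices, write $\|Y\|_p=(\mathbb E\operatorname{tr}|Y|^p)^{1/p}$. If $p\ge2$ and $\mathbb E[Y'\mid Y]=0$, then $\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2$.

**(F5)** (Stahl, 2013.) If $A$ is symmetric and $X\succeq0$, then $\operatorname{tr}e^{A+\theta X}=\int e^{\theta x}\pi(dx)$ for a positive measure $\pi$ on $[0,\|X\|]$.

**(F6)** (Tropp, 2015, Theorems 5.1.1 and 6.1.1.) Let $Y$ be a sum of independent symmetric $d\times d$ matrices of norm at most $R$. If they are positive semidefinite, then $\mathbb E\|Y\|\le2\|\mathbb EY\|+R\log d$. If they are centered, then $\mathbb E\|Y\|\le\sqrt{2\|\mathbb EY^2\|\log(2d)}+R\log(2d)$.

## B. Proof of Theorem 1

For a differentiable function $\Phi$ on symmetric matrices, a symmetric $A$, and $X\succeq0$, write

$$\ell(\theta)=\Phi(A+\theta X),\qquad r(\theta)=\ell(\theta)-\ell(0)-\theta\ell'(0).$$

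When $\Phi=\operatorname{tr}h$, we have $\ell'(0)=\operatorname{tr}(h'(A)X)$.

**Lemma 1.** *Let $\Phi=\operatorname{tr}h$, where $h\in C^2$, $h''$ is convex, and $h,h'$ grow at most exponentially. Under (3), $r(1)\le\mathbb Er(\xi)$, or equivalently,*

$$\ell(1)-\mathbb E\ell(\xi)\le\operatorname{tr}(h'(A)X). \tag{6}$$

*If $h''$ is also nonnegative and nondecreasing, then Mammen's multipliers satisfy $\mathbb Er(\xi)\le r(\tau)$.*

*Proof.* Convolution with a smooth compactly supported probability density preserves the hypotheses, and the conclusions pass to the limit by dominated convergence. So assume that $h$ is smooth. Taylor's formula gives

$$r(\theta)=\theta^2\psi(\theta),\qquad\psi(\theta)=\int_0^1(1-u)\,\ell''(u\theta)\,du.$$

By (F1) with $j=4$, $\psi$ is convex. Under the probability measure $\xi^2\,d\mathbb P$, the mean of $\xi$ is $\mathbb E\xi^3=1$. Jensen's inequality gives $\mathbb E[\xi^2\psi(\xi)]\ge\psi(1)=r(1)$.

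Under the extra hypotheses, (F1) with $j=2,3$ shows that $\psi$ is nonnegative and nondecreasing. Since $\xi\le\tau$, we get $\mathbb E[\xi^2\psi(\xi)]\le\psi(\tau)\le r(\tau)$. ∎

The points $X_1,\dots,X_N$ form a Poisson process with intensity $\nu=t\operatorname{Law}(X_1)$. In this appendix, let $\Sigma=\int X\,\nu(dX)$. For a function $G$ of the process, let $G^X$ be its value after the point $X$ is added.

**Lemma 2.** *Let $X_1$ and $G$ be bounded. Let $\Phi$ be $C^1$, with $\Phi$ and $\nabla\Phi$ of at most exponential growth. Give each point independent marks $U_i\sim\mathrm{Unif}[0,1]$, $\zeta_i\sim\zeta$ and $\zeta_i'\sim\zeta'$, where $\zeta,\zeta'$ have all exponential moments. For fixed symmetric $A,D$, put*

$$Q_s=A+sD+\sum_{U_i\le s}\zeta_i'X_i+\sum_{U_i>s}\zeta_iX_i.$$

*Then, with $\zeta,\zeta'$ independent of everything else,*

$$\begin{aligned}\mathbb E\big[G\{\Phi(Q_1)-\Phi(Q_0)\}\big]=\int_0^1\mathbb E\Big[&G\operatorname{tr}(\nabla\Phi(Q_s)D)\\&+\int G^X\{\Phi(Q_s+\zeta'X)-\Phi(Q_s+\zeta X)\}\,\nu(dX)\Big]ds.\end{aligned}\tag{7}$$

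*Proof.* The path $Q_s$ has slope $D$ between the almost surely distinct times $U_i$. Let $Q^{(i)}$ be the path built without point $i$. Then

$$\Phi(Q_1)-\Phi(Q_0)=\int_0^1\operatorname{tr}(\nabla\Phi(Q_s)D)\,ds+\sum_i\Big\{\Phi(Q^{(i)}_{U_i}+\zeta_i'X_i)-\Phi(Q^{(i)}_{U_i}+\zeta_iX_i)\Big\}.$$

Multiply by $G$, take expectations, and apply the Mecke formula to the marked process. All terms are integrable, because $\sum_i(1+|\zeta_i|+|\zeta_i'|)$ has all exponential moments. ∎

*Proof of Theorem 1.* First suppose that $X_1$ is bounded. Let $\Phi=\operatorname{tr}h$. The growth conditions of both lemmas hold, since $0\le h'(x)\le h(x+1)$. For $a>0$, define

$$F=\mathbb E^*\Phi\Big(A+\sum_i\xi_iX_i\Big),\qquad G=\frac1{F+a}.$$

Since $\Phi$ is convex and $\mathbb E\xi=0$, adding a point cannot decrease $F$. Hence $0\le G^X\le G$.

Apply (7) with $\zeta=\xi$, $\zeta'=1$ and $D=-\Sigma$, and bound the jump term by (6). This gives

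$$\mathbb E\big[G\{\Phi(Q_1)-\Phi(Q_0)\}\big]\le\int_0^1\!\!\int\mathbb E\big[(G^X-G)\operatorname{tr}(h'(Q_s)X)\big]\,\nu(dX)\,ds.$$

The right side is at most zero, because $h'(Q_s)\succeq0$ and $X\succeq0$. Now $\Phi(Q_1)$ is the numerator in (4), and $\mathbb E^*\Phi(Q_0)=F$. Therefore

$$\mathbb E\frac{\Phi(Q_1)}{F+a}\le\mathbb E\frac F{F+a}\le1. \tag{8}$$

In general, discard the points with $\|X_i\|>\Theta$. The remaining points form a Poisson process, to which (8) applies. As $\Theta\to\infty$, its mean sum tends to $\Sigma$, and almost surely no point is discarded once $\Theta$ is large. Fatou's lemma gives (8) for the full process. Letting $a\downarrow0$ proves (4). ∎

## C. Proofs of Theorem 2 and Corollary 1

From now on, Appendix B is applied to $X_i=Z_i$. Write $M^*=\sum_i\xi_iZ_i$.

Suppose $0\prec P\preceq cP'$ and $S$ is symmetric. Then $(u^\top Su/u^\top P'u)_+\le c\,(u^\top Su/u^\top Pu)_+$ for all $u\ne0$. The Courant–Fischer formula gives

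$$\operatorname{tr}(P'^{-1/2}SP'^{-1/2})_+^p\le c^p\operatorname{tr}(P^{-1/2}SP^{-1/2})_+^p. \tag{9}$$

Taking $S=\pm\sum_i\xi_ic_ic_i^\top$ and using $\kappa_-H\preceq\widetilde H\preceq\kappa_+H$, we obtain

$$\kappa_-^p\operatorname{tr}(\pm W)_+^p\le\operatorname{tr}(\pm M^*)_+^p\le\kappa_+^p\operatorname{tr}(\pm W)_+^p. \tag{10}$$

**Part (a).** We have $\epsilon=\lambda_{\max}(M)/\kappa_+$. By (10),

$$\frac{\epsilon_+^p}{J_p^p}\le\frac{\operatorname{tr}M_+^p}{\kappa_+^pJ_p^p}\le\frac{\operatorname{tr}M_+^p}{\mathbb E^*\operatorname{tr}(M^*)_+^p}.$$

Apply Theorem 1 with $h(x)=x_+^p$ and $A=0$, and then Markov's inequality.

**Part (b).** Condition on the sketch. The matrix $[(y_i^\top y_j)^3]$ is the Gram matrix of the vectors $y_i^{\otimes3}$, so $\hat\sigma^4=\|\sum_i(y_iy_i^\top)^{\otimes3}\|$. Also, $\sum_iy_iy_i^\top\preceq I$. Hence every unit vector $u$ satisfies

$$\sum_i(y_i^\top u)^4\le\Big(\sum_i(y_i^\top u)^2\Big)^{1/2}\Big(\sum_i(y_i^\top u)^6\Big)^{1/2}\le\hat\sigma^2. \tag{11}$$

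Regard $\Lambda=\|W\|$ as a function of the multipliers. Their two values differ by $\sqrt5$. So (F3) applies with $k_i=\sqrt5(y_i^\top u)^2$, where $u$ is an extremal eigenvector of $W$, and with $V=5\hat\sigma^2$.

Let $\Lambda_0=\mathbb E^*\Lambda$ and $x=\frac12(\Lambda_0+\sqrt{\Lambda_0^2+10p\hat\sigma^2})$. If $x=0$, then $\Lambda=0$. Otherwise,

$$\mathbb E^*(\Lambda/x)^p\le\mathbb E^*e^{p(\Lambda/x-1)}\le\exp\Big\{p\Big(\frac{\Lambda_0}x-1+\frac{5p\hat\sigma^2}{2x^2}\Big)\Big\}=1.$$

Thus $\mathbb E^*\operatorname{tr}|W|^p\le d\,x^p$ in either case.

By (F3) and Chernoff's bound for the average of $\Lambda_1,\dots,\Lambda_B$, we have $\hat\Lambda\ge\Lambda_0$ with conditional probability at least $1-\alpha/2$. On that event,

$$\hat q\ge(2/\alpha)^{1/p}\big(\mathbb E^*\operatorname{tr}|W|^p\big)^{1/p}\ge(2/\alpha)^{1/p}J_p. \tag{12}$$

Combine this with part (a) at level $\alpha/2$, and use (2).

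**Part (c).** Put

$$\rho=1.1(pR)^{2/3},\qquad T=\big(\mathbb E^*\operatorname{tr}|M^*|^p\big)^{1/p},\qquad G=(T^2+\rho^2)^{-p/2},$$

where we may assume $R>0$. A point $Z$ has rank at most one and norm at most $R$. By (F4), adding it increases $T^2$ by at most $(p-1)\tau^2R^2$. Since $\tau^2/2<1.1^3$,

$$\frac{G^Z}G\ge\Big(1+\frac{p\tau^2R^2}{\rho^2}\Big)^{-p/2}\ge1-\frac{p^2\tau^2R^2}{2\rho^2}\ge1-\rho.$$

Apply (7) and (6) with $h(x)=(-x)_+^p$, $A=0$, $\zeta=\xi$, $\zeta'=1$ and $D=\rho I-\Sigma$. Write $P_s=-h'(Q_s)\succeq0$. The integrand in (7) is at most

$$\mathbb E\Big[\int(G-G^Z)\operatorname{tr}(P_sZ)\,\nu(dZ)-\rho G\operatorname{tr}P_s\Big]\le\rho\,\mathbb E\big[G\operatorname{tr}(P_s(\Sigma-I))\big]\le0.$$

Hence $\mathbb E[G\operatorname{tr}(-M-\rho I)_+^p]\le\mathbb E[GT^p]\le1$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$1-\kappa_-=\lambda_{\max}(-M)\le\rho+(2/\alpha)^{1/p}(T+\rho).$$

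On the two events used in part (b), if $\hat q<1$, then $\kappa_+\le1/(1-\hat q)$. By (10) and (12), it follows that $(2/\alpha)^{1/p}T\le\hat q/(1-\hat q)$. So $1-\kappa_-\le\hat q_-$, which proves the two-sided bound.

Finally, the relative step error is at most $\max(1-\kappa_+^{-1},\ \kappa_-^{-1}-1)$, and this is at most $\hat q_-/(1-\hat q_-)$. ∎

**Proof of Corollary 1.** Let $H(w)$ be the Hessian at $w$, and let a subscript $o$ denote evaluation at $w_{\rm opt}$. Strong convexity gives $\|w-w_{\rm opt}\|\le\|\nabla f(w)\|/\gamma$. By Grönwall's inequality, each curvature $\partial_1^2\varphi(a_i^\top\cdot\,,b_i)$ varies by a factor of at most $\chi(w)^{1/2}$ on the segment from $w$ to $w_{\rm opt}$. Consequently,

$$H(w')\succeq\chi(w)^{-1/2}H_o\ \text{ for }w'\text{ on this segment},\qquad\widetilde H(w)\preceq\chi(w)^{1/2}\widetilde H_o. \tag{13}$$

Let $g=\nabla f(w)$. Taylor's formula and the first inequality give

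$$f(w)-f(w_{\rm opt})\le\tfrac12\chi(w)^{1/2}g^\top H_o^{-1}g.$$

The point $w_{\rm opt}$ is deterministic. So Theorem 2(a) shows that $H_o\succeq(1-q_o)\widetilde H_o$ with probability at least $1-\alpha/2$, where $q_o=(2/\alpha)^{1/p}J_p(w_{\rm opt})$. On this event, the second inequality in (13) yields

$$(1-q_o)\big(f(w)-f(w_{\rm opt})\big)\le\tfrac12\chi(w)\,g^\top\widetilde H(w)^{-1}g\qquad\text{for all }w.$$

It remains to bound $q_o$. Each summand of the sketch at $w_{\rm opt}$ equals the corresponding summand at $\bar w$ times a scalar in $[0,\chi(\bar w)^{1/2}]$. For convex $\Phi$, the function $\theta\mapsto\mathbb E\Phi(A+\theta\xi X)$ is convex and minimized at zero, so it is nondecreasing on $[0,\infty)$. We may therefore raise each scalar to $\chi(\bar w)^{1/2}$, keeping the whitening by $\widetilde H_o$ fixed. By (9) and (13), changing the whitening to $\widetilde H(\bar w)$ costs another factor $\chi(\bar w)^{1/2}$. Thus $J_p(w_{\rm opt})\le\chi(\bar w)J_p(\bar w)$.

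The bound (12) was proved conditionally on the sample, so it applies at $\bar w$. It gives $q_o\le\chi(\bar w)\hat q$ with probability at least $1-\alpha/2$. ∎

## D. Proof of Theorem 3

For a bounded random variable $\zeta$ with i.i.d. copies $\zeta_i$, put $M_\zeta=\sum_i\zeta_iZ_i-(\mathbb E\zeta)\Sigma$. Thus $M_1=M$ and $M_\xi=M^*$.

Take $G=1$, $A=-(\mathbb E\zeta)\Sigma$ and $D=(\mathbb E\zeta-\mathbb E\zeta')\Sigma$ in (7). For bounded $Z_1$, this shows that

$$\mathbb Er(\zeta)\le\mathbb Er(\zeta')\ \text{ for all }A\text{ and all }X\in\operatorname{supp}\nu\quad\Longrightarrow\quad\mathbb E\Phi(M_\zeta)\le\mathbb E\Phi(M_{\zeta'}). \tag{14}$$

**Part (a).** For bounded $Z_1$, Lemma 1 and (14) with $\zeta=\xi$ and $\zeta'=\tau$ give

$$\mathbb E\operatorname{tr}(M^*)_+^p\le\tau^p\,\mathbb E\operatorname{tr}M_+^p.$$

In general, truncate as in Appendix B. The truncated version of $M$ is the conditional expectation of $M$ given the retained points. So Jensen's inequality controls the right side, and Fatou's lemma controls the left. Now apply (10).

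**Part (b).** We have $v^2\le R$. Also $\sigma^4\le R^2$, since $Z_1^{\otimes3}\preceq R^2Z_1\otimes I\otimes I$. By Cauchy–Schwarz,

$$\|\Sigma\|^2/t\le\max_{\|u\|=1}\int(u^\top Zu)^2\,\nu(dZ)\le v^2. \tag{15}$$

Write $M=\sum_{i\le N}(Z_i-\mathbb EZ_1)+(N/t-1)\Sigma$, and put $\omega^4=\sigma^4+R^3p$. Applying (F6) conditionally on $N$, and using (15) for the term $(N/t-1)\Sigma$, gives

$$\mathbb E\|M\|+\mathbb E\|M^*\|=O(\sqrt{Rp}),\qquad\mathbb E\Big\|\sum_iZ_i^{\otimes3}\Big\|\le3\omega^4. \tag{16}$$

In particular, $\kappa_\pm\to1$ in probability. Since $y_i=\widetilde H^{-1/2}H^{1/2}z_i$, we also have

$$\frac{\|M^*\|}{\kappa_+}\le\|W\|\le\frac{\|M^*\|}{\kappa_-},\qquad\hat\sigma^4\le\kappa_-^{-3}\Big\|\sum_iZ_i^{\otimes3}\Big\|. \tag{17}$$

So $\frac1B\sum_b\Lambda_b=O_{\mathbb P}(\sqrt{Rp})$ and $\hat\sigma=O_{\mathbb P}(\omega)=O_{\mathbb P}(\sqrt R)$. As $d^{1/p}\le e$, part (b) follows.

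**Part (c).** Since $v\le\sqrt R\to0$, condition (5) implies

$$\omega\sqrt p=o(v),\qquad Rp=o(v).$$

Let $Y_\zeta=\lambda_{\max}(M_\zeta)$ for $\zeta\in\{1,-1,\xi,-\xi\}$. Each such $\zeta$ has $\mathbb E\zeta^2=1$ and $|\zeta|\le2$. We show that the four variables $Y_\zeta$ concentrate around a common value.

*Step 1: variances.* Let $S=\max_{\|u\|=1}\sum_i(u^\top Z_iu)^2$. As in (11), $S^2\le\|\sum_iZ_i\|\,\|\sum_iZ_i^{\otimes3}\|$. So (16) and Cauchy–Schwarz give $\mathbb ES=O(\omega^2)$.

Adding a marked point $(Z,\zeta)$ changes $Y_\zeta$ by at most $2\max(u^\top Zu,\ u'^\top Zu')$, where $u$ and $u'$ are top eigenvectors before and after the addition, chosen measurably. For the first term,

$$\int(u^\top Zu)^2\,\nu(dZ)\le\max_{\|x\|=1}\mathbb E\sum_i(x^\top Z_ix)^2\le\mathbb ES.$$

For the second, the Mecke formula gives

$$\mathbb E\int(u'^\top Zu')^2\,\nu(dZ)=\mathbb E\sum_i(u^\top Z_iu)^2\le\mathbb ES.$$

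The Poincaré inequality now yields $\operatorname{var}Y_\zeta\le8\,\mathbb ES=o(v^2)$.

*Step 2: means.* Let $\beta=\sqrt{p/(Rv)}$, so that $\beta R\to0$ and $\beta^{-1}\log d=o(v)$. Take $\Phi(A)=\beta^{-1}\log\operatorname{tr}e^{\beta A}$.

By (F5), $\ell''(\theta)/\beta$ and $\ell'''(\theta)/\beta^2$ are the second and third central moments of a probability measure on $[0,R]$. Hence $|\ell'''|\le\beta R\,\ell''$, which implies

$$\tfrac12\theta^2\ell''(0)e^{-\beta R|\theta|}\le r(\theta)\le\tfrac12\theta^2\ell''(0)e^{\beta R|\theta|}.$$

Put $c=e^{3\beta R}$, which is eventually at most $2$. For any two of the four weights,

$$\mathbb Er(\zeta)\le\tfrac12\ell''(0)e^{2\beta R}=\tfrac12c^2\ell''(0)e^{-4\beta R}\le\mathbb Er(c\zeta').$$

Since $\lambda_{\max}\le\Phi\le\lambda_{\max}+\beta^{-1}\log d$, the implication (14) gives

$$\mathbb EY_\zeta\le c\,\mathbb EY_{\zeta'}+o(v),\qquad c\to1.$$

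*Step 3: conclusion.* Let $\lambda=\mathbb EY_1$, which is nonnegative by Jensen's inequality. We have $\mathbb EM^2=t\,\mathbb EZ_1^2$ and $\|M\|=\max(Y_1,Y_{-1})$. Steps 1 and 2 therefore give

$$v\le(\mathbb E\|M\|^2)^{1/2}\le(1+o(1))\lambda+o(v).$$

So $v=O(\lambda)$, and $Y_\zeta/\lambda\to1$ in $L^2$ for all four weights. It follows that $\epsilon/\lambda=Y_1/(\kappa_+\lambda)\to1$ in probability.

Likewise $\|M^*\|/\lambda\to1$ in $L^2$, and the same holds for an average of any number of bootstrap copies. By (17), $\frac1B\sum_b\Lambda_b/\lambda\to1$ and $\hat\sigma\sqrt p/\lambda\to0$ in probability. Since $(2d/\alpha)^{1/p}\to1$, we conclude that $\hat q/\lambda\to1$, and so $\hat q/\epsilon\to1$. ∎

**Exactly $t$ rows.** Build both sketches from one i.i.d. sequence. Let $E$ be the sum of the $|N-t|$ matrices $Z_i$ that belong to only one of them. By (F6), the first inequality in (15), and Step 1,

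$$\mathbb E\|E\|\le2\|\Sigma\|/\sqrt t+R\log d\le2(\mathbb ES)^{1/2}+Rp=o(v).$$

The two versions of $M$ differ in norm by $\|E\|$, and those of $M^*$ by at most $2\|E\|$. The bound $\hat\sigma=O_{\mathbb P}(\omega)$ holds by the same argument as before. So $\hat q/\epsilon\to1$ for $N=t$ as well. The correction factor $(e\sqrt t)^{1/p}$ tends to one when $p/\log t\to\infty$.

## E. Proofs of the Propositions

**Proof of Proposition 1.** Let $x=\sqrt t\,z_1$, and let $x'$ be an independent copy. Minkowski's inequality gives $\mathbb E\|x\|^6\le Kd^3$. Bounding the operator norm by the Frobenius norm,

$$\sigma^4\le t^{-2}\big(\mathbb E(x^\top x')^6\big)^{1/2}\le Kd^{3/2}/t^2.$$

Also,

$$v^2\ge\frac{\mathbb E\|x\|^4}{td}\ge\frac{(d^\gamma)^2}{td}\ge\frac d{4t},\qquad R\le\frac{\mu^\gamma d}t.$$

Therefore

$$\frac{\sigma^4p^2+R^3p^3}{v^4}\le\frac{16Kp^2}{\sqrt d}+\frac{16(\mu^\gamma)^3d\,p^3}t\to0.$$

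Moreover, $Rp\to0$ and $p/\log(2d)\to\infty$. So Theorem 3(c) applies. ∎

**Proof of Proposition 2.** Use the loss $\varphi(a,b)=\frac12(a-b)^2$ with all $b_i=0$. Let each standard basis vector occur $n/d$ times among the $a_i$, and take $\gamma=2/d$ and $w_0=(1,\dots,1)$. If the $j$-th basis vector is sampled $N_j$ times, then

$$H=\frac3dI,\qquad\widetilde H=\frac1d\operatorname{diag}(2+N_j),\qquad[w_k]_j=\Big(1-\frac3{2+N_j}\Big)^k.$$

Let $\bar N=\max_jN_j$. This is the maximum load of $d$ balls in $d$ bins, so $\bar N\to\infty$ in probability.

When $\bar N\ge5$, the coordinates with $N_j=\bar N$ decay strictly more slowly than all others. Hence, as $k\to\infty$, $g_k/\|g_k\|$ converges to a vector $g$ that is constant on those coordinates and zero elsewhere. For this vector,

$$\delta^2(g)/\tilde\delta^2(g)=(2+\bar N)/3.$$

The bootstrap relative error at $g$ is at most the average of $|N_j^*-\bar N|/(2+N_j^*)$ over those coordinates, where $N_j^*\sim\mathrm{Bin}(d,\bar N/d)$ given the sketch. We have

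$$\mathbb E^*(N_j^*-\bar N)^2\le\bar N,\qquad\mathbb E^*\frac1{(2+N_j^*)^2}\le\mathbb E^*\frac1{(N_j^*+1)(N_j^*+2)}\le\frac1{\bar N^2}.$$

By Cauchy–Schwarz, the bootstrap relative error has conditional mean at most $\bar N^{-1/2}$. An empirical $(1-\alpha)$-quantile of nonnegative numbers is at most their average divided by $\alpha$. So the estimate computed at $g$ has conditional mean at most $\alpha^{-1}\bar N^{-1/2}$.

The decrement ratio and the mean bootstrap error are continuous in the direction of the gradient, and for fixed $d$ there are finitely many sketches. We can therefore choose $k_d$ so that, whenever $\bar N\ge5$, both quantities at $g_{k_d}$ are within $1/d$ of their values at $g$. Letting $d\to\infty$ proves both limits. ∎
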